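# Global Error Bounds for Convex Inequalities: The Critical Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Lewis and Pang showed that a convex inequality $f(x)\le 0$ in $\mathbb R^n$ with a Slater point has a global error bound if the origin is not on the relative boundary of $D=\operatorname{dom}(f^*)$. They called the remaining case critical. We determine exactly how far conditions on $D$ can go. The Slater condition implies a global error bound for all functions with conjugate domain $D$ if and only if $0\notin\operatorname{cl}(D)$ or the cone generated by $D$ is polyhedral. For finite convex functions, we also give an exact criterion in the presence of a closed convex constraint set lying within bounded distance of its recession cone. This covers all polyhedra and all closed convex cones. Whenever the criterion fails, we construct a smooth, strictly feasible example in which the residual tends to zero while the distance to the solution set tends to infinity.

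## 1 Introduction

Let $\mathcal C\subseteq\mathbb R^n$ be a nonempty closed convex set and $f$ a closed proper convex function. Write

$$\mathcal S\equiv\{x\in\mathcal C: f(x)\le0\},\qquad r(x)\equiv\max(f(x)_+,\operatorname{dist}(x,\mathcal C)).$$

A *global error bound* is an inequality

$$\operatorname{dist}(x,\mathcal S)\le\gamma\, r(x)\quad\text{for all }x\in\mathbb R^n, \tag{1}$$

with $\gamma>0$ constant. The *Slater condition* asks for a point $\hat x\in\mathcal C$ with $f(\hat x)<0$. It does not imply (1) when $\mathcal S$ is unbounded, so some information about $f$ at infinity is needed. A natural source is $D=\operatorname{dom}(f^*)$, the set of slopes of affine minorants of $f$. This set determines the recession function, and it does not depend on the right-hand side of the inequality. Our purpose is to decide when knowing $\mathcal C$ and $D$ is enough.

Hoffman [7] proved (1) for linear systems, and Robinson [14] proved it for bounded sets under the Slater condition. For $\mathcal C=\mathbb R^n$, Deng [3] showed that $0\notin\operatorname{cl}(D)$ suffices. Using the well-posedness theory of Auslender, Cominetti and Crouzeix [1, 2], Lewis and Pang [9, Corollary 1] showed that $0\in\operatorname{ri}(D)$ suffices under the Slater condition and an interiority assumption that is automatic for finite $f$. They singled out $0\in\operatorname{rb}(D)$ as the critical case and gave an example of failure there. They also gave sufficient conditions for constrained systems, with applications to the ice-cream and positive semidefinite cones.

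Later work includes the asymptotic constraint qualifications and the bounded excess condition studied by Klatte and Li [8], bounds for convex polynomials [10, 12], and characterizations of error bounds and their stability for a given function [6, 16]. We know of no earlier description of the sets $D$ that force (1).

Theorem 1 gives this description for $\mathcal C=\mathbb R^n$. The condition $0\in\operatorname{ri}(D)$ says that $\mathbb R_+D$ is a subspace. We show that "subspace" can be weakened to "polyhedral cone", and no further. In particular, closedness of this cone is not enough. Theorem 2, the main result, treats finite $f$ and any $\mathcal C$ within bounded distance of its recession cone. Most of the work lies in constructing a counterexample with exactly the prescribed conjugate domain whenever the criterion fails.

## 2 Preliminary Discussion

We say that the error bound *collapses* if some sequence satisfies $r(x^k)\to0$ and $\operatorname{dist}(x^k,\mathcal S)\to\infty$. Collapse rules out (1) and all its Hölderian variants.

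Our first example shows that, once a constraint is present, the unbounded directions of $D$ matter.

**Example 1.** Let $f$ be the closure of the function $x_2^2/x_1-x_3$, defined for $x_1>0$, and let $\mathcal C=\{x\in\mathbb R^3:x_1=1\}$. Put

$$x^k\equiv\big((1+1/k)^2,\;k^2+k,\;k^4\big).$$

Then $f(x^k)=0$ and $\operatorname{dist}(x^k,\mathcal C)\to0$. Points of $\mathcal S$ satisfy $x_3\ge x_2^2$, and hence $2k^2x_2-x_3\le k^4$. Therefore

$$\operatorname{dist}(x^k,\mathcal S)\ge 2k^3/\sqrt{4k^4+1}\to\infty .$$

Yet $d=(0,0,1)$ is a recession direction of $\mathcal S$ with $f_\infty(d)=-1$.

This is a reformulation of [9, Example 4]. It shows that the implication (e) ⇒ (a) in Corollary 2 of the July 1996 manuscript [9] needs a further hypothesis, such as boundedness of $D$. The proof there obtains an upper bound on $\|v\|$ from $\langle d,v\rangle\le f_\infty(d)<0$, but this inequality gives a lower bound. Shironin's polynomial example, reproduced in [10], exhibits the same phenomenon.

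Our notation follows [15]. The closed unit ball is $\mathbb B$. For a set $A$, the support function is $\sigma_A$ and the polar cone is $A^o=\{x:\sigma_A(x)\le0\}$. The recession cone of a closed convex set $A$ is $A_\infty$. Recall that $f_\infty=\sigma_D$.

Call $D$ *admissible* if it is the domain of a closed proper convex function. Let $\mathcal F(D)$ be the class of finite convex functions $f$ with $\operatorname{dom}(f^*)=D$. The pair $(\mathcal C,D)$ is *safe* if (1) holds, with $\gamma$ depending on $f$, for every $f\in\mathcal F(D)$ satisfying the Slater condition. Throughout,

$$K\equiv\mathcal C_\infty,\qquad K^*\equiv-K^o,\qquad G\equiv K\cap D^o .$$

Thus $G$ is the recession cone of every nonempty solution set arising from $(\mathcal C,D)$.

The first lemma is a one-sided uniform boundedness principle. Its proof uses the idea behind the first countability of astral space [4].

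**Lemma 1.** *Let $K$ be a cone, $\delta:K\to[0,\infty)$ a positively homogeneous function, and $A\subseteq\mathbb R^n$ a nonempty set. Then one of the following holds.*

*(a) There are a finite set $Y\subseteq A$ and $c>0$ such that $\delta(x)\le c\max_{y\in Y}\langle y,x\rangle_+$ for all $x\in K$.*

*(b) There is a sequence $\xi^k\in K$ with $\delta(\xi^k)\to\infty$ and $\sup_k\langle y,\xi^k\rangle<\infty$ for every $y\in A$.*

**Proof.** Suppose (a) fails. By homogeneity, the sets

$$\{x\in K:\delta(x)\ge j,\ \langle y,x\rangle\le1\text{ for all }y\in Y\},\qquad j\in\mathbb N,\quad Y\subseteq A\text{ finite},$$

are nonempty. They have the finite intersection property, so they belong to an ultrafilter $\mathcal U$ on $K$.

Define orthonormal vectors recursively. Given $e_1,\dots,e_{i-1}$, let $\pi_i$ be the projection onto their orthogonal complement. If $\|\pi_ix\|\to\infty$ along $\mathcal U$, put $e_i=\lim_{\mathcal U}\pi_ix/\|\pi_ix\|$. Otherwise stop. This produces $e_1,\dots,e_s$ and a constant $R$ such that, for each $k$, the conditions

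$$\delta(x)\ge k,\quad\|\pi_{s+1}x\|\le R,\quad \|\pi_ix\|\ge k,\quad\Big\|\frac{\pi_ix}{\|\pi_ix\|}-e_i\Big\|\le\frac1k\quad(i\le s)$$

hold on a member of $\mathcal U$. Choose $\xi^k$ satisfying them.

Let $y\in A$. If $y$ is orthogonal to every $e_i$, then $\langle y,\xi^k\rangle\le R\|y\|$. Otherwise take the first $i$ with $\langle y,e_i\rangle\ne0$. Then $\langle y,x\rangle=\langle y,\pi_ix\rangle$ has the same infinite limit along $\mathcal U$ as along $\{\xi^k\}$. This limit is $-\infty$, because $\langle y,x\rangle\le1$ on a member of $\mathcal U$. Q.E.D.

The second lemma lets us build functions while controlling the conjugate domain.

**Lemma 2.** *Let $D$ be admissible.*

*(a) If $0\in A$ and $\sigma_A$ is finite on $D$, then some $h\in\mathcal F(D)$ satisfies $h\le-1$ on $A$ and $h^*\ge1+\|\cdot\|^2$.*

*(b) If $h\in\mathcal F(D)$ and $\ell$ is a finite convex function with $\operatorname{dom}(\ell^*)\subseteq D$, then $\max(h,\ell)\in\mathcal F(D)$.*

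*(c) Suppose $y^j\in D$, $c_j>0$ and $c_j/(1+\|y^j\|)\to\infty$. Then $\ell(x)=\sup_j(\langle y^j,x\rangle-c_j)$ is finite and $\operatorname{dom}(\ell^*)\subseteq D$.*

**Proof.** For (a), write $D=\operatorname{dom}(g)$ with $g$ closed, proper and convex. Let $h$ be the conjugate of $1+\|\cdot\|^2+\max(g,\sigma_A)$.

For (b), the conjugate domain of the maximum of two finite convex functions is the convex hull of their conjugate domains [15, Theorem 16.5].

In (c), finiteness is clear. If $\ell^*(y)<\infty$, then $y$ is a limit of finite convex combinations $\sum_j\theta_{ij}y^j$ with $\sum_j\theta_{ij}c_j$ bounded. The tails of $\sum_j\theta_{ij}(1+\|y^j\|)$ are then small uniformly in $i$. A diagonal subsequence gives $y=\sum_j\theta_jy^j$ with $\theta_j\ge0$ and $\sum_j\theta_j=1$.

Thus $y$ lies in the closure of $H=\operatorname{conv}\{y^j:\theta_j>0\}$. A hyperplane supporting $\operatorname{cl}(H)$ at $y$ must contain every $y^j$ with $\theta_j>0$. Hence $y\in\operatorname{ri}(H)\subseteq D$. Q.E.D.

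## 3 Main Results

We start with $\mathcal C=\mathbb R^n$, where the answer is simplest and extended-valued functions cause no difficulty. The counterexamples for both cases are constructed in Section 3.2.

### 3.1 The unconstrained case

As in [2, 9], $f$ is *well-posed* if $y^k\in\partial f(x^k)$ and $y^k\to0$ imply $f(x^k)\to\inf f$.

**Theorem 1.** *Let $\mathcal C=\mathbb R^n$ and let $D$ be admissible. The following are equivalent.*

*(a) Either $0\notin\operatorname{cl}(D)$, or the cone $\mathbb R_+D$ is polyhedral.*

*(b) Every closed proper convex $f$ with $\operatorname{dom}(f^*)=D$ that satisfies the Slater condition has a global error bound.*

*(c) Every closed proper convex $f$ with $\operatorname{dom}(f^*)=D$ is well-posed.*

*If they fail, the error bound collapses for some $C^\infty$ function in $\mathcal F(D)$ satisfying the Slater condition.*

**Proof.** (a) ⇒ (b). Let $0<f(x)<\infty$. If $0\notin\operatorname{cl}(D)$, choose $d$ with $f_\infty(d)=-1$. Then $x+f(x)d\in\mathcal S$, which is the argument of [3].

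Now suppose that a finite set $Y\subseteq D$ generates $\mathbb R_+D$, so that $G=Y^o$. Since $\langle y,x\rangle\le f(x)+f^*(y)$, Hoffman's bound gives $x'\in\hat x+G$ with $\|x-x'\|\le c(1+f(x))$, where $c$ is independent of $x$. Also $f(x')\le f(\hat x)\equiv-\eta<0$. Convexity on the segment $[x,x']$ yields

$$\operatorname{dist}(x,\mathcal S)\le\frac{f(x)}{f(x)+\eta}\,\|x-x'\|\le c\max(1,\eta^{-1})f(x).$$

(b) ⇒ (c). If $f$ is not well-posed, there are $t>\inf f$ and $y^k\in\partial f(x^k)$ with $y^k\to0$ and $f(x^k)>t$. Applying (b) to $f-t$ gives

$$f(x^k)-t\le\|y^k\|\operatorname{dist}(x^k,\{f\le t\})\le\gamma\|y^k\|(f(x^k)-t),$$

which is impossible for large $k$.

Finally, suppose (a) fails. Theorem 2 below, in the form (4), supplies a smooth strictly feasible $f\in\mathcal F(D)$ whose error bound collapses. Its proof does not use the present theorem. By [9, Corollary 1], a finite well-posed convex function with a Slater point has a global error bound. So this $f$ violates both (b) and (c). Q.E.D.

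**Remarks.** The step with $x'$ is the familiar use of a nearby Slater point [8, 14]. The new content is that (a) cannot be weakened. The role of polyhedrality recalls the work of Gale, Klee and Rockafellar [5] on convex functions on polytopes.

The function $e^{x_1}+e^{x_2}-1$, for which $D=\mathbb R_+^2$, belongs to the critical case and satisfies (a). If $D$ is the ice-cream cone in $\mathbb R^3$, then (a) fails although $\mathbb R_+D$ is closed.

If only the recession function is known, the conditions of [9] admit just one extension.

**Corollary 1.** *Let $\mathcal C=\mathbb R^n$ and let $Z$ be a nonempty closed convex set. The Slater condition implies (1) for every finite convex $f$ with $f_\infty=\sigma_Z$ if and only if $0\notin\operatorname{rb}(Z)$ or $\dim Z=1$.*

**Proof.** The equality $f_\infty=\sigma_Z$ means that $\operatorname{cl}(D)=Z$. Under either stated condition, $0\notin Z$ or $\mathbb R_+D$ is a subspace or a ray. Theorem 1 applies.

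If $0\in\operatorname{rb}(Z)$ and $\dim Z\ge2$, take $D=\operatorname{ri}(Z)$. It is admissible, as is shown by the function equal to $-\log\operatorname{dist}(y,\operatorname{rb}(Z))$ on $D$ and to $\infty$ elsewhere. The cone $\operatorname{cl}(\mathbb R_+D)$ has dimension at least two and is not a subspace, so it has a nonzero relative boundary point. Such a point is not in $\mathbb R_+D$. Hence Theorem 1(a) fails. Q.E.D.

### 3.2 The constrained case

We now assume that, for some $\rho\ge0$,

$$\mathcal C\subseteq K+\rho\mathbb B. \tag{2}$$

Polyhedra, closed convex cones and compact convex sets all satisfy (2).

Call a vector $m\in K^*$ *critical* if either $m\in\operatorname{cl}(D)$ or $0\ne m\in(\operatorname{cl}D)_\infty$. These are the vectors along which subgradients of $f$ might asymptotically cancel normals to $\mathcal C$. Each critical vector lies in $K^*\cap\operatorname{cl}(\mathbb R_+D)$, and so is orthogonal to $G$.

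**Theorem 2.** *Let $\mathcal C$ be a nonempty closed convex set satisfying (2), and let $D$ be admissible. The following are equivalent.*

*(a) The pair $(\mathcal C,D)$ is safe.*

*(b) The error bound does not collapse for any $C^\infty$ function in $\mathcal F(D)$ satisfying the Slater condition.*

*(c) For every critical vector $m$, there are a finite set $Y\subseteq D$ and $c>0$ such that*

$$\operatorname{dist}(x,G)\le c\max_{y\in Y\cup\{m\}}\langle y,x\rangle\quad\text{for all }x\in K. \tag{3}$$

**Proof.** Clearly (a) implies (b).

(c) ⇒ (a). Suppose $f\in\mathcal F(D)$ has a Slater point $\hat x$, and that $\operatorname{dist}(p^k,\mathcal S)>k\,r(p^k)$ for each $k$. Let $x^k$ be the projection of $p^k$ onto $\mathcal S$. By the Slater condition,

$$\frac{p^k-x^k}{\|p^k-x^k\|}=u^k+\lambda_ky^k,$$

where $u^k$ is normal to $\mathcal C$ at $x^k$, $y^k\in\partial f(x^k)\subseteq D$, $\lambda_k\ge0$ and $\lambda_kf(x^k)=0$. Taking the inner product with $p^k-x^k$ gives

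$$\operatorname{dist}(p^k,\mathcal S)\le(\|u^k\|+\lambda_k)\,r(p^k).$$

Hence $\|u^k\|+\lambda_k\to\infty$. Rescale the multipliers, put $z^k=\lambda_ky^k$, and pass to a subsequence so that

$$\|u^k\|+\lambda_k=1,\qquad u^k\to-m,\qquad z^k\to m,\qquad\lambda_k\to\lambda .$$

Then $m\in K^*$. If $\lambda>0$, then $m/\lambda\in\operatorname{cl}(D)$. If $\lambda=0$, then $m$ is a unit vector in $(\operatorname{cl}D)_\infty$. In both cases a positive multiple of $m$ is critical, so (3) holds for $m$ with suitable $Y$ and $c$.

Write $x^k-\hat x=g^k+b^k$, where $g^k$ is the projection of $x^k-\hat x$ onto $G$. For $y\in Y$ we have $\langle y,x^k\rangle\le f^*(y)$. Thus (2), (3) and $m\perp G$ give a constant $c'$ with

$$\|b^k\|\le c'(1+\langle m,b^k\rangle_+).$$

Since $\hat x+g^k\in\mathcal C$, we have $\langle u^k,b^k\rangle\ge0$. Therefore $\langle m,b^k\rangle\le\|m+u^k\|\,\|b^k\|$, and it follows that $\{b^k\}$ is bounded.

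Choose $\eta>0$ with $f\le-\eta$ on $\hat x+\eta\mathbb B$. Since $f_\infty(g^k)\le0$, the same bound holds on $\hat x+g^k+\eta\mathbb B$. The subgradient inequality at $x^k$ gives $\langle z^k,b^k\rangle\ge\eta(\lambda_k+\|z^k\|)$. Consequently

$$\langle u^k+z^k,b^k\rangle\ge\eta(\lambda_k+\|z^k\|).$$

The left side tends to $0$ and the right side to $\eta$, a contradiction.

(b) ⇒ (c). Suppose that no $Y$ and $c$ satisfy (3) for a certain critical $m$. If $D\cap K^*\ne\emptyset$, we may take $m\in D\cap K^*$. Indeed, (3) for such a vector would imply (3) for every critical vector, after enlarging $Y$. Translations preserve $\mathcal F(D)$, so we may also assume that $0\in\mathcal C$. Then $K\subseteq\mathcal C$.

*Step 1: a reduction.* It is enough to find a finite convex function $\ell$, with $\operatorname{dom}(\ell^*)\subseteq D$ and $\ell(0)<0$, and points $q^k$ such that:

1. $\sup_k\langle y,q^k\rangle<\infty$ for each $y\in D$;
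2. $\operatorname{dist}(q^k,\mathcal C)$ is bounded, and $\ell$ is bounded above on $\bigcup_k(q^k+\mathbb B)$;
3. $\operatorname{dist}(q^k,\mathcal C\cap\{\ell\le0\})\to\infty$.

Given these, Lemma 2(a) provides $h_0\in\mathcal F(D)$ with $h_0\le-1$ on $\{0\}\cup\bigcup_k(q^k+\mathbb B)$. Then $f_0=\max(h_0,\ell)$ belongs to $\mathcal F(D)$, and $f_0(0)<0$. Convolve $f_0$ with an even smooth probability density whose support is a sufficiently small subset of $\mathbb B$. The result is a $C^\infty$ convex function $f$ with $f(0)<0$.

By convexity,

$$f_0\le f\le\max_{v\in\{-1,1\}^n}f_0(\cdot+v).$$

Both outer functions lie in $\mathcal F(D)$, so $f$ does too. For this $f$, the residuals $r(q^k)$ are bounded and $d_k\equiv\operatorname{dist}(q^k,\mathcal S)\to\infty$. On the segment joining $q^k$ to its projection onto $\mathcal S$, take the point at distance $\sqrt{d_k}$ from $\mathcal S$. Its residual is at most $r(q^k)/\sqrt{d_k}$, by convexity of $r$. Thus the error bound collapses.

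*Step 2: auxiliary sets.* Apply Lemma 1 with $A=D\cup\{m\}$ and $\delta=\operatorname{dist}(\cdot,G)$. We obtain $\xi^k\in K$ with $\operatorname{dist}(\xi^k,G)\to\infty$, along which every $y\in D\cup\{m\}$ is bounded above. By Lemma 2(a), choose $h\in\mathcal F(D)$ with

$$h(0)\le-1,\qquad h(\xi^k)\le-1,\qquad h^*\ge1+\|\cdot\|^2 .$$

Consider a set

$$T=\{x\in K:h(x)\le-j,\ \langle m,x\rangle\le\tau\},$$

where $j\ge0$ and $\tau>0$ are such that some $a\in K$ satisfies both inequalities strictly. We need two facts about $T$.

(T1) *For each $R>0$, there are $w^k\to0$ with $\sigma_T(w^k)=R$.*

For a fixed small $\theta>0$, all the points $a+\theta(\xi^k-a)$ lie in $T$. Hence $\operatorname{dist}(\cdot,G)$ is unbounded on $T$. Since $T_\infty=G$, the cone $\operatorname{dom}(\sigma_T)$ is dense in $G^o$ [15, Corollary 14.2.1]. If $\sigma_T(w)\le c\|w\|$ on this cone, then every $x\in T$ would satisfy

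$$\operatorname{dist}(x,G)=\sup\{\langle w,x\rangle:w\in G^o\cap\mathbb B\}\le c.$$

So no such $c$ exists, and (T1) follows by scaling.

(T2) *If $\sigma_T(w)<\infty$, there are $u\in K^o$, $y\in D$ and $\lambda,\mu\ge0$ with*

$$w=u+\lambda y+\mu m,\qquad \sigma_T(w)=\lambda(h^*(y)-j)+\mu\tau .$$

Strict feasibility gives Lagrange multipliers $\lambda,\mu\ge0$ such that

$$\sigma_T(w)=\sup_{x\in K}\big(\langle w-\mu m,x\rangle-\lambda h(x)\big)-\lambda j+\mu\tau .$$

If $\lambda>0$, apply Fenchel duality to the supremum. The dual optimum is attained because $h$ is finite. If $\lambda=0$, then $w-\mu m\in K^o$ and any $y\in D$ will do.

*Step 3: the case $m\in D$.* Take $j=0$, $\tau=1$ and $a=0$. Choose $w^k\to0$ with $\sigma_T(w^k)=1$, and decompose $w^k$ by (T2). Then $\lambda_kh^*(y^k)+\mu_k=1$, so $\lambda_k+\mu_k\le1$. The vectors $z^k=\lambda_ky^k+(1-\lambda_k)m$ lie in the compact convex set

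$$P\equiv\{y:h^*(y)\le1+h^*(m)\}\subseteq D.$$

The vectors $w^k-z^k=u^k-(1-\lambda_k-\mu_k)m$ are therefore bounded, and they lie in $K^o$.

Put $\ell=\sigma_P-1$, so that $\operatorname{dom}(\ell^*)=P$ and $\ell(0)=-1$. By (2), there is $\beta>0$ such that

$$\langle w^k,s\rangle\le1+\rho\|w^k-z^k\|\le\beta\quad\text{for all }k\text{ and all }s\in\mathcal C\cap\{\ell\le0\}.$$

Choose $x^k\in T$ with $\langle w^k,x^k\rangle\ge1/2$, and let $q^k=2(\beta+1)x^k\in K$. The inequality $\langle y,x^k\rangle\le h^*(y)$ gives properties 1 and 2. The distance in property 3 is at least $1/\|w^k\|$. This completes the case.

*Step 4: the case $D\cap K^*=\emptyset$.* We first claim that, for each integer $j\ge1$, there are $p^j\in K$, $u^j\in K^o$, $\alpha_j>0$ and $z^j\in\alpha_jD$ with $\alpha_j+\|z^j\|=1$ such that

$$\|z^j+u^j\|<1/j,\qquad\langle u^j,p^j\rangle>-1,\qquad\langle z^j,p^j\rangle>j,\tag{A}$$

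$$\langle y,p^j\rangle\le0\quad\text{whenever }h^*(y)\le j. \tag{B}$$

Fix $j$. Fenchel duality gives $\inf_Kh=-\inf_{K^*}h^*=-\infty$. We may therefore choose $a\in K$ with $h(a)<-j$, take $\tau>\langle m,a\rangle$, and form $T$. By (T1), choose $w^k\to0$ with $\sigma_T(w^k)=\tau+1$. Since $0\le\langle m,x\rangle\le\tau$ on $T$,

$$1\le\sigma_T(w^k-m)\le\tau+1.$$

Use (T2) to write $w^k-m=v^k+\lambda_ky^k+\mu_km$ with $v^k\in K^o$. Let $\nu=1$ if $m\in\operatorname{cl}(D)$, and $\nu=0$ otherwise. The pair

$$(\zeta^k,\omega_k)\equiv\lambda_k(y^k,1)+(1+\mu_k)(m,\nu)$$

lies in the closure of the convex cone $\widehat D=\{(\alpha y,\alpha):\alpha>0,\ y\in D\}$. Moreover, $\zeta^k+v^k=w^k$.

The numbers $t_k=\omega_k+\|\zeta^k\|$ have positive lower limit. This is clear if $\nu=1$. If $\nu=0$, then $m\ne0$, and the value formula in (T2) gives

$$\|\lambda_ky^k\|^2\le\lambda_k(\tau+1+j\lambda_k).$$

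Thus $\liminf\|\zeta^k\|\ge\|m\|$ along any subsequence on which $\lambda_k\to0$. We can therefore fix $k$ with $\|w^k\|<t_k/j$.

For $x\in T$, (T2) and the Fenchel inequality give

$$\langle w^k-m,x\rangle\le\langle v^k,x\rangle+\sigma_T(w^k-m).$$

Also $\langle v^k,x\rangle\le0$ and $\langle\zeta^k,x\rangle\ge\langle w^k-m,x\rangle$. Hence a point $x\in T$ that nearly maximizes $\langle w^k-m,\cdot\rangle$ satisfies

$$\langle v^k,x\rangle>-\frac1{2j},\qquad \langle\zeta^k,x\rangle>\frac12 .$$

Put $p^j=2jt_kx$, $u^j=v^k/t_k$ and $(z^j,\alpha_j)=(\zeta^k,\omega_k)/t_k$. Then (A) holds, and (B) follows from $h(x)\le-j$. The inequalities in (A) are strict, so we may move $(z^j,\alpha_j)$ slightly into $\widehat D$ while keeping its normalization. The claim is proved.

Let $\beta_j=\langle z^j,p^j\rangle$ and $\kappa=2\rho+2$. Pass to a subsequence of indices $j>\kappa$ along which $(z^j,\alpha_j)\to(z,\alpha)$. Thin it further so that each retained index $j$ exceeds both $h^*(z^i/\alpha_i)$ and $\|p^i\|$ for all earlier retained $i$. For $i<j$ we then have $\langle z^i,p^j\rangle\le0$ by (B), and $\langle z^j,p^i\rangle\le\|p^i\|<\beta_j$. Thus

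$$\langle z^i,p^j\rangle\le\beta_i\quad\text{for all retained }i,j.$$

With the supremum taken over retained indices, define

$$\ell(x)\equiv\sup_i\frac{\langle z^i,x\rangle-\beta_i+\kappa}{\alpha_i}.$$

Since $1+\|z^i/\alpha_i\|=1/\alpha_i$ and $\beta_i\to\infty$, Lemma 2(c) shows that $\ell$ is finite and $\operatorname{dom}(\ell^*)\subseteq D$. Also $\ell(0)<0$.

For $s\in\mathcal C\cap\{\ell\le0\}$, (2) and $\|u^j\|\le2$ give

$$\langle z^j+u^j,s\rangle\le\beta_j-\kappa+2\rho=\beta_j-2 .$$

By (A), $\langle z^j+u^j,p^j\rangle>\beta_j-1$. Hence $\operatorname{dist}(p^j,\mathcal C\cap\{\ell\le0\})>j$.

If $\alpha>0$, set $q^j=p^j$. Then $\ell\le(\kappa+1)/\inf_i\alpha_i$ on $q^j+\mathbb B$.

If $\alpha=0$, then $\|z\|=1$, and we may suppose the subsequence was chosen with $\langle z^i,z\rangle\ge1/2$ throughout. Set $q^j=p^j-2(\kappa+1)z$. Then $\ell\le0$ on $q^j+\mathbb B$.

In both cases properties 2 and 3 hold, and (B) gives property 1. Q.E.D.

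**Remarks.** Condition (c) is vacuous if there is no critical vector. It also holds if $G=\{0\}$, by compactness of the set of unit vectors in $K$. These cases correspond to the constraint qualification and boundedness hypotheses in [9, Corollary 2].

If $K$ is polyhedral, Hoffman's bound shows that (3) holds for some $c$ exactly when $K\cap(Y\cup\{m\})^o=G$. Take polars, and recall that $-m\in K^o$ and $G^o=\operatorname{cl}(K^o+\mathbb R_+D)$. Condition (c) then becomes

$$K^o+\mathbb R_+D+\mathbb Rm\ \text{ is polyhedral for every critical }m. \tag{4}$$

For $\mathcal C=\mathbb R^n$, the only possible critical vector is $0$, and (4) is Theorem 1(a).

Assumption (2) cannot be dropped from Theorem 2.

**Example 2.** Let $\mathcal C=\{x\in\mathbb R^3:x_1\ge0,\ x_1x_3\ge x_2^2,\ x_3\ge x_1^2\}$ and $f(x)=x_1-1$. The Slater condition holds. Since $G=K=\mathbb R_+(0,0,1)$, inequality (3) is trivial. The points $x^k$ of Example 1 lie in $\mathcal C$ for $k\ge2$, and $f(x^k)\to0$. Again $x_3\ge x_2^2$ on $\mathcal S$, so the error bound collapses.

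## 4 Special Cases

### 4.1 Polyhedra

We can identify the conjugate domains for which arbitrary linear constraints may be added without losing the error bound.

**Proposition 1.** *Let $D$ be admissible, $B=\mathbb R_+D$ and $P=\operatorname{cl}(B)$. The pair $(\mathcal C,D)$ is safe for every nonempty polyhedron $\mathcal C$ if and only if:*

*(a) $P$ is polyhedral and $P\setminus B$ is contained in finitely many rays; and*

*(b) $P=B$ in case $0\in\operatorname{cl}(D)$.*

**Proof.** If $0\in\operatorname{cl}(D)$, the result follows from Theorem 1 and (4). Assume $0\notin\operatorname{cl}(D)$. Then $P=\mathbb R_+\operatorname{cl}(D)\cup(\operatorname{cl}D)_\infty$ by [15, Theorem 9.6], and all critical vectors are nonzero.

Suppose (a) holds, and let $0\ne m\in P$. For $p\in P\setminus\mathbb Rm$, the points $p+tm$, $t\ge0$, lie on infinitely many rays. One of them therefore belongs to $B$. Thus $B+\mathbb Rm=P+\mathbb Rm$, and (4) holds.

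Conversely, apply (4) to the half-space $\{x:\langle m,x\rangle\ge0\}$, where $0\ne m\in P$. It shows that $B+\mathbb Rm$ is polyhedral. In particular it is closed, so

$$B+\mathbb Rm=P+\mathbb Rm=\mathbb R_+(P-m). \tag{5}$$

Since the last cone is finitely generated, some polytope contained in $P$ is a neighborhood of $m$ in $P$. Finitely many such polytopes cover the unit vectors of $P$. Hence $P$ is polyhedral.

It remains to show that $\operatorname{ri}(F)\subseteq B$ for each face $F$ of $P$ with $\dim F\ge2$. By (5),

$$F\subseteq(B\cap F)+\mathbb Rm'\quad\text{for every nonzero }m'\in F. \tag{6}$$

Suppose $m\in\operatorname{ri}(F)\setminus B$. By (6), there is $b\in(B\cap F)\setminus\mathbb Rm$. Choose a nonzero linear functional $\varphi$ on $\operatorname{span}F$ with $\varphi\le0$ on $B\cap F$ and $\varphi(m)\ge0$. It vanishes at some nonzero $m'\in[b,m]$. Then (6) gives $\varphi\le0$ on $F$. Since $m\in\operatorname{ri}(F)$, this forces $\varphi=0$, a contradiction. Q.E.D.

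For example, $D=\mathbb R\times\{-1\}$ is safe with every polyhedron, whereas $D=\mathbb R^2\times\{-1\}$ is not.

### 4.2 The ice-cream cone

Following Lourenço [11], call a closed convex cone $K$ *amenable* if, for each face $F$, there is $c>0$ with $\operatorname{dist}(x,F)\le c\operatorname{dist}(x,K)$ on $\operatorname{span}F$. The ice-cream and positive semidefinite cones are amenable [11]. For such cones, (3) has an algebraic form. Condition (b) below is related to Pataki's closedness conditions for semidefinite systems [13].

**Lemma 3.** *Let $K$ be amenable and $m$ critical. Then (3) holds for some finite $Y\subseteq D$ and some $c>0$ if and only if:*

*(a) $G=K\cap\operatorname{span}G\cap Y^o$ for some finite $Y\subseteq D$; and*

*(b) $G^\perp\subseteq K^o+\mathbb R_+D+\mathbb Rm$.*

**Proof.** Write $e(x)=\max_{y\in Y\cup\{m\}}\langle y,x\rangle$, which is nonnegative on $K$.

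Assume (3). Then (a) holds because $m\perp G$. A unit vector $w\in G^\perp$ satisfies $\langle w,x\rangle\le c\,e(x)$ on $K$. By separation, $w\in K^o+c\operatorname{conv}(Y\cup\{m\})$. This gives (b).

Conversely, assume (a) and (b). Enlarge $Y$ so that $K^o$, $Y$ and $m$ generate a cone containing $G^\perp$. For $x\in K$, the projection $x'$ of $x$ onto $\operatorname{span}G$ then satisfies $\|x-x'\|\le c_1e(x)$.

Fix $\bar x\in\operatorname{ri}(G)$, and let $F$ be the face of $K$ with $\bar x\in\operatorname{ri}(F)$. Then $G\subseteq F$, so amenability gives $\operatorname{dist}(x',F)\le c_2e(x)$. Hence $x'+t\bar x\in F$ for $t\ge c_3e(x)$.

Each $y\in Y$ is either orthogonal to $G$ or satisfies $\langle y,\bar x\rangle<0$. Thus, for a sufficiently large constant $c_4$, the point $x'+c_4e(x)\bar x$ also lies in $Y^o$. By (a) it lies in $G$, and (3) follows. Q.E.D.

**Proposition 2.** *Let $\mathcal C$ be the ice-cream cone, and let $D$ be admissible with $0\notin\operatorname{cl}(D)$. If there is no critical vector, or if $G=\{0\}$, then $(\mathcal C,D)$ is safe. Otherwise $G$ is a ray $\mathbb R_+d$, the critical vector $m$ is unique up to scaling, and the pair is safe if and only if*

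$$d^\perp\subseteq\mathbb R_+D+\mathbb Rm .$$

**Proof.** The first assertion was noted after Theorem 2. In the remaining case, orthogonality forces $G=\mathbb R_+d$ to be a boundary ray, with $K^*\cap d^\perp=\mathbb R_+m$. Lemma 3(a) is then automatic.

All elements of $K^o$ and $D$ are nonpositive on $d$. So a representation of a vector in $d^\perp$ as in Lemma 3(b) can use only the part $K^o\cap d^\perp=-\mathbb R_+m$ of $K^o$. This gives the stated condition. Q.E.D.

### 4.3 The positive semidefinite cone

Theorem 2 and Lemma 3 also decide safety when $\mathcal C$ is the cone $\mathcal M^p_+$ of positive semidefinite matrices of order $p\ge2$. One consequence is that, below a sharp dimension threshold, the two classical mechanisms are the only ones.

**Proposition 3.** *Let $D$ be an admissible set of symmetric matrices of order $p$, with $0\notin\operatorname{cl}(D)$ and $\dim D\le p-2$. Then $(\mathcal M_+^p,D)$ is safe if and only if there is no critical matrix or $G=\{0\}$. This equivalence can fail when $\dim D=p-1$.*

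**Proof.** Sufficiency is already known. Suppose the pair is safe, $m$ is critical and $G\ne\{0\}$. A matrix $\bar X\in\operatorname{ri}(G)$ is orthogonal to the nonzero positive semidefinite matrix $m$. Its rank $s$ therefore satisfies $0<s<p$.

Partition matrices according to the range and kernel of $\bar X$. Every matrix with zero diagonal blocks lies in $G^\perp$. By Lemma 3(b), it has the form $U+\lambda V+tm$ with $U\preceq0$, $V\in D$ and $\lambda\ge0$. Pairing with $\bar X$ gives $\langle U,\bar X\rangle=0$. Hence $U$, like $m$, has zero off-diagonal block.

The off-diagonal blocks of matrices in $D$ thus form a convex set that generates all of $\mathbb R^{s\times(p-s)}$ as a cone. Such a set has nonempty interior. Therefore $\dim D\ge s(p-s)\ge p-1$, a contradiction.

For the last assertion, take

$$D=\left\{\begin{pmatrix}0&v^T\\ v&I\end{pmatrix}:v\in\mathbb R^{p-1}\right\}.$$

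Here $G$ is the ray through $\operatorname{diag}(1,0,\dots,0)$, and the only critical matrix is $m=\operatorname{diag}(0,I)$. Lemma 3(a) is automatic. Given $W\in G^\perp$, choose $V\in D$ with the same first row. Then $W-V-tm\preceq0$ for large $t$. So Lemma 3(b) holds, and the pair is safe. Q.E.D.

## 5 Conclusions and Open Questions

For finite convex functions and constraint sets satisfying (2), a prescribed conjugate domain allows only two outcomes. Either every strictly feasible system has a Lipschitzian global error bound, or the bound collapses for some smooth strictly feasible system. No condition on the conjugate domain can therefore guarantee a Hölderian bound without also guaranteeing a Lipschitzian one.

Two questions remain. The first is to find a criterion when (2) fails. Example 2 shows that it must use more information about $\mathcal C$ than its recession cone. The second concerns several inequalities whose conjugate domains are prescribed separately. Theorem 2 applies to their maximum and gives a sufficient condition, but passing to the maximum discards information that an exact criterion would have to use.
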